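# The target label complexity of domain adaptation with good similarity functions and aligned landmarks

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper deals with semi-supervised domain adaptation when one similarity function is good on both domains, with margin $\gamma$ and a mass $\tau$ of reasonable landmarks. Morvant, Habrard and Ayache search for landmarks on which source and target points can be paired. We suppose that the reasonable landmarks admit such a pairing. The learner knows the source distribution, but neither these landmarks nor the pairing. We show that the number of target labels needed for expected error $\epsilon$ is

$$\Theta\left(\frac{\ln(1/\tau)}{\gamma\,\epsilon}\,\min\Big\{\sqrt{H/\epsilon},\ \frac1\gamma\Big\}\right),$$

where $H$ bounds the entropy of the source at resolution $\gamma$. This holds for the class of similarities with hinge loss at most $\epsilon/50$, when $\tau\le 1/4$, $\epsilon\le1/2000$ and $H\ge\ln(16/\gamma)$. The lower bound covers every algorithm, even one that knows the target marginal. For fixed $\epsilon$ and $H$ of order $\ln(1/\gamma)$, alignment thus lowers the usual factor $\gamma^{-2}$ to nearly $\gamma^{-1}$. Once $H\ge\epsilon/\gamma^2$, it saves only a constant factor. With zero hinge loss, we obtain the same lower bound for doubly exponentially small $\tau$. Finally, for small enough $\tau$, the saving disappears if the pairing is replaced by a small $\mathcal H\Delta\mathcal H$-distance.

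**Keywords** Domain adaptation · Good similarity functions · Label complexity · Lower bounds

## 1 Introduction

In many classification tasks, labels are abundant in a source domain and scarce in the target domain where the classifier will be used. A common strategy in domain adaptation (DA) is to look for a representation in which the two domains resemble each other. The bound of Ben-David et al. [2] supports this strategy, provided that some classifier is accurate on both domains in that representation.

Morvant, Habrard and Ayache [14] developed this idea for the good similarity functions of Balcan, Blum and Srebro [1], where a point is represented by its similarities to landmarks. Their algorithm DASF favors landmarks that take close values on pairs made of a source point and a target point. Its extension SSDASF also uses a few target labels. Their analysis is for a given set of landmarks and pairs. It leaves open how many target labels one can save when suitable landmarks and pairs exist but must be found.

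The natural benchmark ignores alignment. With margin $\gamma$ and a mass $\tau$ of reasonable points, the Winnow algorithm [11] reaches error $\epsilon$ from $O(\ln(1/\tau)/(\gamma^2\epsilon))$ target labels. Without a source domain, the factor $\gamma^{-2}$ is unavoidable for voting classifiers [10].

Several works bear on the question. Aligned representations may have a large target error [7,18], and unlabeled data may be of little help [3]. The minimax value of target labels is known in terms of transfer exponents for a fixed hypothesis class [6]. Closest to our setting, [4,9] train a predictor on the source for each candidate representation and choose among the predictors with target data. The lower bounds of [9] concern two candidates. We use the same selection principle. However, applied to the usual sets of about $\gamma^{-2}$ landmarks, it does no better than Winnow. To our knowledge, it was not known whether unknown aligned landmarks can improve on that benchmark.

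We make three contributions, for a learner that knows the source distribution.

- First, for a source of entropy $H$, we show that $O(\sqrt{H/\epsilon}/\gamma)$ reasonable landmarks suffice if the classifier has a nonlinear intercept. This intercept is fitted on the source alone. When the hinge loss and the pairing cost are small, this gives a label bound that can be almost quadratically better than the benchmark in $1/\gamma$.
- Second, we prove a matching lower bound in $\gamma$, $\tau$, $\epsilon$ and $H$, in the range given in the abstract. The hard tasks have a perfect pairing, noiseless labels and a hinge loss equal to at most a small constant times $\epsilon$. Their similarity is non-symmetric, as [1,14] allow.
- Third, we show that the pairing cannot be replaced by a small $\mathcal H\Delta\mathcal H$-distance when $\tau$ is small. The regularizer of [14] was introduced as a heuristic for lowering this distance, but the property it measures is more valuable.

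Sections 2 and 3 set up the framework. Section 4 gives the upper bound and Sect. 5 the lower bound. Section 6 treats zero hinge loss and the $\mathcal H\Delta\mathcal H$-distance. Open questions are collected in Sect. 7.

## 2 Domain adaptation

Let $X$ be a Borel subset of a Euclidean space. The source and target domains are distributions $P_S$ and $P_T$ on $X\times\{-1,+1\}$, with marginals $D_S$ and $D_T$ on $X$. We write $\mathrm{err}_S(h)$ and $\mathrm{err}_T(h)$ for the error probabilities of a possibly randomized classifier $h$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

For a class $\mathcal H$ and any $h\in\mathcal H$, the bound of [2] reads

$$\mathrm{err}_T(h)\le \mathrm{err}_S(h)+\tfrac12 d_{\mathcal H\Delta\mathcal H}(D_S,D_T)+\nu. \tag{1}$$

Here $d_{\mathcal H\Delta\mathcal H}=2\sup_{h,h'\in\mathcal H}|D_S(h\ne h')-D_T(h\ne h')|$, and $\nu$ is the least value of $\mathrm{err}_S+\mathrm{err}_T$ on $\mathcal H$.

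Let $K:X\times X\to[-1,1]$ be a measurable similarity function. Given landmarks $\mathbf x'_j$ with weights $\alpha_j$, DASF charges each pair $(\mathbf x_s,\mathbf x_t)$ the cost $\sum_j|\alpha_j|\,|K(\mathbf x_s,\mathbf x'_j)-K(\mathbf x_t,\mathbf x'_j)|$. We use the population version of this cost.

**Definition 1** A distribution $Q$ on labeled landmarks $(\mathbf x',y')$ is *$\rho$-aligned* if some coupling $\pi$ of $D_S$ and $D_T$ satisfies

$$\mathbb E_{(\mathbf x_s,\mathbf x_t)\sim\pi}\ \mathbb E_{(\mathbf x',y')\sim Q}\,\big|K(\mathbf x_s,\mathbf x')-K(\mathbf x_t,\mathbf x')\big|\le\rho .$$

If $\rho=0$, the two marginals coincide in almost every projection space built from landmarks drawn from $Q$.

## 3 Learning with good similarity functions

Throughout, $0<\gamma\le1$, $0<\tau\le1/4$, $H\ge1$ and $L=\ln(1/\tau)$. For a labeled landmark $\omega=(\mathbf x',y')$, let $f_\omega(\mathbf x)=y'K(\mathbf x,\mathbf x')$. We require the hinge-loss goodness of [1] on both domains, with the same reasonable points.

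**Definition 2** The similarity $K$ is *$(\eta,\gamma,\tau)$-good on both domains* if there is a set $R$ of *reasonable points*, with $D_S(R)\ge\tau$, that has the following property. Let $Q$ be $P_S$ conditioned on $\mathbf x'\in R$, and let $g(\mathbf x)=\mathbb E_{\omega\sim Q}f_\omega(\mathbf x)$. Then

$$\mathbb E_{(\mathbf x,y)\sim P}\,[1-yg(\mathbf x)/\gamma]_+\le\eta\qquad\text{for } P=P_S \text{ and } P=P_T .$$

In particular, $\mathrm{KL}(Q\|P_S)\le L$. By Markov's inequality, $\Pr[yg(\mathbf x)<\gamma/2]\le2\eta$ on both domains.

The robustness analysis of [14] partitions $X$ into cells on which the similarities vary little. We measure such a partition by its entropy.

**Definition 3** The source has *entropy at most $H$ at resolution $\gamma$* if $X$ has a countable measurable partition such that:

(i) $|K(\mathbf x,\mathbf x')-K(\tilde{\mathbf x},\mathbf x')|\le\gamma$ for all $\mathbf x'$ and all $\mathbf x,\tilde{\mathbf x}$ in the same cell;

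(ii) the cell of $\mathbf x\sim D_S$ has Shannon entropy at most $H$, in nats.

A partition with $M$ cells has entropy at most $\ln M$. For example, a fixed Lipschitz similarity on the unit ball of $\mathbb R^d$ gives $H=O(d\ln(2/\gamma))$.

**Definition 4** Consider all tasks $(K,P_S,P_T)$ that satisfy Definitions 2 and 3 and whose distribution $Q$ is $\rho$-aligned. A learner receives $K$, $P_S$, $D_T$, the numerical parameters and $m$ independent examples from $P_T$. The *target label complexity* $m^*(\epsilon;\eta,\rho)$ is the least $m$ for which some learner has expected target error at most $\epsilon$ on all these tasks. Its dependence on $\gamma,\tau,H$ is left implicit.

The learner receives neither $R$ nor $\pi$. We will twice use the variational inequality

$$\ln\mathbb E_{P}\,e^{F}\ \ge\ \mathbb E_{P'}F-\mathrm{KL}(P'\|P). \tag{2}$$

The following benchmark is a standard form of the Winnow bound.

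**Theorem 1** (after [11]) *Under Definition 2 alone, some learner has expected target error at most $2\eta+2L/(\gamma^2m)$.*

*Proof* Process the examples in order. Maintain the distribution on $\omega$ whose density with respect to $P_S$ is proportional to $\exp(\gamma\sum_i y_if_\omega(\mathbf x_i))$, where the sum runs over past mistakes. Predict the sign of the mean of $f_\omega(\mathbf x)$.

By Hoeffding's lemma, each mistake raises the logarithm of the normalizing constant by at most $\gamma^2/2$. Let $N$ be the number of mistakes and $S$ the total hinge loss of $g/\gamma$ on the sample. Then (2) gives $N\gamma^2/2\ge\gamma^2(N-S)-L$, so $N\le2S+2L/\gamma^2$. Output the predictor used at a uniformly random round. □

## 4 Semi-supervised domain adaptation with aligned landmarks

Selecting $t$ reasonable landmarks costs about $tL/\epsilon$ target labels. Fitting a classifier on aligned landmarks costs none, since it can be done on the source. We therefore use as few landmarks as possible and allow a nonlinear classifier.

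### 4.1 The algorithm

Fix an integer $t$. For a tuple $J=(\omega_1,\dots,\omega_t,\omega'_1,\dots,\omega'_t)$ of labeled landmarks, set

$$\phi_J(\mathbf x)=\big(f_{\omega_1}(\mathbf x),\dots,f_{\omega_t}(\mathbf x)\big),\qquad g_J(\mathbf x)=\frac1t\sum_{i=1}^tf_{\omega'_i}(\mathbf x).$$

The second half of $J$ provides the usual vote of [1]. The first half locates $\mathbf x$ roughly, in order to correct the sampling error of this vote. With $\xi$ a standard Gaussian vector in $\mathbb R^t$, the classifier is

$$h_J(\mathbf x)=\mathrm{sign}\big[g_J(\mathbf x)-\theta_J(\phi_J(\mathbf x)+\xi)\big].$$

The intercept $\theta_J(z)$ is the smallest $\theta\in\frac\gamma4\mathbb Z\cap[-3,3]$ that minimizes

$$\Pr_{(\mathbf x,y)\sim P_S,\ \xi}\big[\,y(g_J(\mathbf x)-\theta)<\gamma/4\ \big|\ \phi_J(\mathbf x)+\xi=z\,\big]. \tag{3}$$

Bayes' formula defines (3) for every $z$. Thus $h_J$ depends only on $J$, $K$, $\gamma$ and $P_S$.

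**Algorithm 1** Selection of landmarks with a source-fitted intercept

1. Let $\ell_s(J)=\Pr_\xi[h_J(\mathbf x_s)\ne y_s]$ be the loss of $h_J$ on the $s$-th labeled target example.
2. For $i\le m$, let $W_i$ have density proportional to $\exp(-\sum_{s<i}\ell_s(J))$ with respect to $P_S^{2t}$.
3. Draw $i$ uniformly in $\{1,\dots,m\}$, draw $J\sim W_i$ and return $h_J$.

The algorithm uses no unlabeled target data.

### 4.2 Theoretical aspects

In Lemmas 1–3, the task is as in Definition 4, $1/\gamma\le t\le H/\gamma^2$ and $J\sim Q^{2t}$.

#### 4.2.1 Sparsity analysis

Let $\mathbf x\sim D_S$ be independent of $J$, and let $Z=\phi_J(\mathbf x)+\xi$. For an independent $\omega\sim Q$, define

$$v_s=\mathbb E\ \mathrm{Var}\big(f_\omega(\mathbf x)\ \big|\ \omega,\ \omega_1,\dots,\omega_s,\ Z_1,\dots,Z_s\big).$$

The first lemma adapts the pinning argument of [13,15], whose Gaussian form appears in [5].

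**Lemma 1** *We have $v_t\le 11H/t$.*

*Proof* Let $I=I(\mathbf x;Z\mid\omega_1,\dots,\omega_t)$ denote the conditional mutual information. Given the cell of $\mathbf x$ and the landmarks, each $f_{\omega_i}(\mathbf x)$ has variance at most $\gamma^2/4$. The capacity bound for the Gaussian channel gives

$$I\le H+\frac t2\ln\Big(1+\frac{\gamma^2}4\Big)\le H+\frac{t\gamma^2}8\le\frac{9H}8 .$$

Now let $U$ be any random variable in $[-1,1]$, let $\xi_0$ be an independent standard Gaussian and let $\Phi$ be its distribution function. Keep only the sign of $U+\xi_0$, and apply data processing and Pinsker's inequality. Since $\Phi'\ge\Phi'(1)$ on $[-1,1]$,

$$I(U;U+\xi_0)\ge2\,\mathrm{Var}\,\Phi(U)\ge2\Phi'(1)^2\,\mathrm{Var}\,U=\frac{\mathrm{Var}\,U}{\pi e}\ge\frac{\mathrm{Var}\,U}9 .$$

Applying this to each term of the chain rule for $I$ yields $9I\ge\sum_{s<t}v_s$. The sequence $v_s$ is non-increasing, so $tv_t\le81H/8\le 11H$. □

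The plain vote $g_J$ estimates $g$ with mean squared error at most $1/t$. The next lemma shows that a correction depending on $Z$ brings this down to order $H/t^2$.

**Lemma 2** *There is a function $\theta^\circ=\theta^\circ(J,Z)\in[-2,2]$ such that*

$$\mathbb E\big(g_J(\mathbf x)-\theta^\circ-g(\mathbf x)\big)^2\le\frac{11H}{t^2}.$$

*Consequently, for $(\mathbf x,y)\sim P_S$,*

$$\Pr\big[y(g_J(\mathbf x)-\theta_J(Z))<\gamma/4\big]\le2\eta+\frac{704H}{\gamma^2t^2}. \tag{4}$$

*Proof* For each landmark $\omega$, let $\bar f_\omega=\mathbb E[f_\omega(\mathbf x)\mid\omega_1,\dots,\omega_t,Z]$ and $e_\omega=f_\omega(\mathbf x)-\bar f_\omega$. Set

$$\theta^\circ=\frac1t\sum_{i=1}^t\bar f_{\omega'_i}-\mathbb E_{\omega\sim Q}\bar f_\omega .$$

Then

$$g_J(\mathbf x)-\theta^\circ-g(\mathbf x)=\frac1t\sum_{i=1}^t\big(e_{\omega'_i}-\mathbb E_{\omega\sim Q}e_\omega\big).$$

Given $\mathbf x$, $Z$ and $\omega_1,\dots,\omega_t$, the summands are independent and centered, with variance at most $\mathbb E_{\omega\sim Q}e_\omega^2$. The mean square is therefore at most $v_t/t$, and Lemma 1 gives the first claim.

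Round $\theta^\circ$ to the nearest grid point, which moves it by at most $\gamma/8$. The rounded intercept achieves margin $\gamma/4$ whenever $yg(\mathbf x)\ge\gamma/2$ and $|g_J(\mathbf x)-\theta^\circ-g(\mathbf x)|\le\gamma/8$. These conditions fail with probabilities at most $2\eta$ and $64\cdot11H/(\gamma t)^2$, respectively. For every $J$, the intercept $\theta_J$ does at least as well by (3). □

The function $\theta^\circ$ depends on the unknown $Q$, but it appears only in the analysis.

#### 4.2.2 Generalization ability

**Lemma 3** *We have $\ \mathbb E_J\,\mathrm{err}_T(h_J)\le8\eta+1408H/(\gamma t)^2+6t\rho$.*

*Proof* Draw $(\mathbf x_s,\mathbf x_t)\sim\pi$ independently of $J$. Draw labels $y_s,y_t$ from the conditional laws of the two domains. Let

$$\mathcal E=\{z\in\mathbb R^t:\ y_s(g_J(\mathbf x_s)-\theta_J(z))<\gamma/4\}.$$

The classifier $h_J$ is correct on $(\mathbf x_t,y_t)$ unless one of three events occurs.

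(a) *$\phi_J(\mathbf x_t)+\xi\in\mathcal E$.* Condition on everything except $\xi$. Let $p_s$ and $p_t$ be the probabilities of $\mathcal E$ under the Gaussians centered at $\phi_J(\mathbf x_s)$ and $\phi_J(\mathbf x_t)$, and let $\delta$ be the difference of the centers. The Hellinger distance between these Gaussians gives

$$(\sqrt{p_t}-\sqrt{p_s})^2\le2\big(1-e^{-\|\delta\|_2^2/8}\big)\le\|\delta\|_2^2/4 .$$

Hence $p_t\le2p_s+\|\delta\|_2^2/2$. As $|\delta_i|\le2$, we have $\mathbb E\|\delta\|_2^2\le2t\rho$. So this event has probability at most twice the bound in (4), plus $t\rho$.

(b) *$|g_J(\mathbf x_s)-g_J(\mathbf x_t)|\ge\gamma/4$.* By Markov's inequality, this has probability at most $4\rho/\gamma$.

(c) *$y_s\ne y_t$.* Then either one of the two points has $yg<\gamma/2$, or $|g(\mathbf x_s)-g(\mathbf x_t)|\ge\gamma$. This has probability at most $4\eta+\rho/\gamma$.

Add the three bounds and use $1/\gamma\le t$. □

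**Theorem 2** *For $1/\gamma\le t\le H/\gamma^2$, on every task of Definition 4, Algorithm 1 has expected target error at most*

$$13\eta+10t\rho+\frac{2300H}{\gamma^2t^2}+\frac{4tL}m .$$

*Proof* We follow the standard analysis of exponential weights. For $\ell\in[0,1]$, we have $e^{-\ell}\le1-(1-1/e)\ell$. Telescoping the normalizing constants and applying (2) gives

$$\Big(1-\frac1e\Big)\sum_{i=1}^m\mathbb E_{J\sim W_i}\ell_i(J)\le-\ln\mathbb E_{J\sim P_S^{2t}}\,e^{-\sum_i\ell_i(J)}\le\mathbb E_{J\sim Q^{2t}}\sum_{i=1}^m\ell_i(J)+2tL .$$

The distribution $W_i$ is independent of the $i$-th example. Take expectations, divide by $m$, and use Lemma 3 with $(1-1/e)^{-1}\le1.6$. □

**Corollary 1** *If $\epsilon\le1$, $\eta\le\epsilon/50$ and $\rho\le\gamma^2\epsilon/40$, then*

$$m^*(\epsilon;\eta,\rho)\le C\,\frac{L}{\gamma\epsilon}\min\Big\{\sqrt{H/\epsilon},\ \frac1\gamma\Big\}.$$

*Proof* Let $t=\lceil100\sqrt{H/\epsilon}/\gamma\rceil$. If $t\le\gamma^{-2}$, take $m=\lceil16tL/\epsilon\rceil$ in Theorem 2. The four terms then sum to at most $0.99\epsilon$. Otherwise, take $m=\lceil4L/(\gamma^2\epsilon)\rceil$ in Theorem 1. In both cases, $m=O(L\min\{t,\gamma^{-2}\}/\epsilon)$. □

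## 5 A matching lower bound: many ways to align two domains

We now build tasks in which the landmarks come in blocks. The landmarks of one block are identical on the source but differ on the target. Exponentially many choices of one landmark per block align the domains perfectly.

### 5.1 A family of tasks

Let $\epsilon\le1/2000$ and $p=1000\epsilon\le1/2$. Let $r=\lfloor\log_2(1/(2\tau))\rfloor$ and $q=2^r$, so that $r\ge\max\{1,L/3\}$. For a matrix $z\in\{-1,0,1\}^{k\times q}$ and a choice $a\in[q]^k$, write

$$z_a=(z_{1,a_1},\dots,z_{k,a_k}),\qquad\sigma_a(z)=\mathrm{sign}\sum_{b=1}^kz_{b,a_b}.$$

A family of tasks is specified by a set $\mathcal A\subseteq[q]^k$, a distribution $\mu_T$ on matrices and a distribution $\mu$ on $\{-1,0,1\}^k$. All sums whose sign is taken will be nonzero.

*Points.* The finite space $X$ consists of the matrices and of *anchors* $(s,b,j)\in\{\pm1\}\times[k]\times[q]$. A matrix represents itself. The anchor $(s,b,j)$ is represented by the matrix with all entries equal to $s$. We denote the representation of $\mathbf x$ by $z(\mathbf x)$.

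*Similarity.* If $\mathbf x'=(s,b,j)$ is an anchor, then $K(\mathbf x,\mathbf x')=s\,z(\mathbf x)_{b,j}$. Otherwise, $K(\mathbf x,\mathbf x')=0$.

*Domains.* With probability $1-p$, both domains draw a uniform anchor, with label $s$. With probability $p$:

- the source draws $u\sim\mu$ and outputs the matrix whose row $b$ is constantly $u_b$, with label $\mathrm{sign}\sum_bu_b$;
- the target of task $a\in\mathcal A$ draws $z\sim\mu_T$, with label $\sigma_a(z)$.

*Reasonable points.* In task $a$, these are the anchors $(s,b,a_b)$. They have mass $(1-p)/q\ge\tau$ in both domains, and they give $g(\mathbf x)=\frac1k\sum_bz(\mathbf x)_{b,a_b}$.

Note that $K$, $P_S$ and $D_T$ do not depend on $a$. Anchors have margin $1$, and $\mathrm{sign}\,g$ makes no error on either domain.

**Lemma 4** *(i) If $z_a$ has law $\mu$ when $z\sim\mu_T$, then task $a$ is $0$-aligned.*

*(ii) If $\mu$ has at most $N$ atoms, then the source has entropy at most $\ln4+p\ln N$. In particular, its entropy is at most $H$ if $N\le G2^{k_0}$, where $G\le1/\gamma$, $k_0\le H/(2p)$ and $H\ge\ln(16/\gamma)$.*

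*Proof* (i) Pair each anchor with itself. Pair a target matrix $z$ with the source matrix built from $u=z_a$.

(ii) Partition $X$ according to $z(\mathbf x)$. The type of a point and the sign of an anchor each contribute at most $\ln2$. The vector $u$ contributes at most $p\ln N$. Under the last conditions, the total is at most $\frac12\ln(16/\gamma)+H/2\le H$. □

**Lemma 5** *Let $B\ge0.4$. Suppose that, for each deterministic classifier $h$, at most a fraction $2^{-B}$ of the $a\in\mathcal A$ satisfy $\mu_T(h\ne\sigma_a)\le1/80$. If $m\le B/(8p)$, then every learner has expected error greater than $\epsilon$ on some task of the family.*

*Proof* Draw $a$ uniformly from $\mathcal A$. Since $X$ is finite, we may include the randomness of the output classifier in the learner's random seed. The seed and the $m$ sample points, without their labels, are independent of $a$.

With probability at least $3/4$, at most $4pm\le B/2$ of these points are matrices. Condition on such points and on the seed. The labels of anchors are fixed, so the learner has at most $2^{B/2}$ possible outputs. Its output is thus within $1/80$ of $\sigma_a$ with probability at most $2^{-B/2}\le2^{-0.2}$. The expected error is at least

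$$\frac34\,(1-2^{-0.2})\,\frac p{80}>\frac p{1000}=\epsilon. \qquad\square$$

### 5.2 The lower bound

**Theorem 3** *Let $\epsilon\le1/2000$, $H\ge\ln(16/\gamma)$ and $0<\zeta\le1$. Then*

$$m^*(\epsilon;\zeta\epsilon,0)\ge c\,\zeta^2\,\frac{L}{\gamma\epsilon}\min\Big\{\sqrt{H/\epsilon},\ \frac1\gamma\Big\}.$$

*Proof* Put $\beta=\max\{\gamma,\zeta/2000\}$. Let $k_0$ be the largest odd integer not exceeding $\min\{H/(2p),\beta^2/\gamma^2\}$. This minimum is at least $1$, so $k_0$ is at least a third of it. Let $G=\lfloor\beta/(\gamma\sqrt{k_0})\rfloor$ and $k=Gk_0$. Then $1\le G\le1/\gamma$ and

$$k\ge\frac{\beta\sqrt{k_0}}{2\gamma}\ge\frac{c\,\zeta^2}\gamma\min\Big\{\sqrt{H/\epsilon},\ \frac1\gamma\Big\}. \tag{5}$$

Split the $k$ rows into $G$ groups of size $k_0$. To draw $z\sim\mu_T$, pick a uniform group, fill its rows with independent uniform signs, and set all other rows to zero. Let $\mathcal A=[q]^k$.

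*Alignment and entropy.* The law of $z_a$ does not depend on $a$, and we take it as $\mu$. It has $G2^{k_0}$ atoms. By Lemma 4, every task is $0$-aligned and the source has entropy at most $H$.

*Goodness.* On both domains, the hinge loss is at most $p\Pr[|S|<\gamma k]$, where $S$ is a sum of $k_0$ independent signs. If $\beta=\gamma$, then $k=1$ and this probability is zero. Otherwise, the interval $(-\gamma k,\gamma k)$ contains at most $2\gamma k$ odd integers, and each has probability at most $1/\sqrt{k_0}$. The hinge loss is then at most

$$2p\gamma k/\sqrt{k_0}\le2p\beta=\zeta\epsilon.$$

*Separation.* Take $a,a'\in\mathcal A$. Condition on the chosen group, and let $D$ be the set of its rows where $a$ and $a'$ differ. Then $\sigma_a$ is the majority of $k_0$ signs, and $\sigma_{a'}$ is the majority after the signs in $D$ have been redrawn.

By Khintchine's inequality, each first-order Fourier coefficient of the majority function equals $\mathbb E|S|/k_0\ge1/\sqrt{2k_0}$. Therefore

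$$\mathbb E[\sigma_a\sigma_{a'}\mid\text{group}]=\sum_{F\cap D=\emptyset}\widehat{\mathrm{Maj}}(F)^2\le1-\frac{|D|}{2k_0}.$$

Averaging over the groups gives $\mu_T(\sigma_a\ne\sigma_{a'})\ge\mathrm{dist}(a,a')/(4k)$, where $\mathrm{dist}$ is the Hamming distance.

It follows that all the $a$ with $\mu_T(h\ne\sigma_a)\le1/80$, for a given $h$, lie in one Hamming ball of radius $k/10$. This ball has at most $2^{0.47k}q^{0.1k}\le q^{0.6k}$ elements. Lemma 5 thus applies with $B=0.4kr$, and (5) concludes the proof. □

Taking $\zeta=1/50$ and using Corollary 1, we obtain the announced characterization.

**Corollary 2** *For $\epsilon\le1/2000$, $H\ge\ln(16/\gamma)$ and $0\le\rho\le\gamma^2\epsilon/40$,*

$$m^*(\epsilon;\epsilon/50,\rho)=\Theta\left(\min\Big\{\frac{L\sqrt H}{\gamma\,\epsilon^{3/2}},\ \frac{L}{\gamma^2\epsilon}\Big\}\right).$$

In the tasks of Theorem 3, all three terms of (1) vanish for the correct choice of landmarks. The first two also vanish for every other choice of one landmark per block, so only $\nu$ tells the choices apart. The bound applies in particular to SSDASF, however its pairs, reweightings and hyperparameters are selected. When $H\ge\epsilon/\gamma^2$, no such method improves on Theorem 1 by more than a constant factor in the worst case.

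## 6 Considering exact margins: pairings and the $\mathcal H\Delta\mathcal H$-distance

The previous tasks have a few margin violations. To remove them, we use a margin version of the storage property of binary perceptrons, whose proof combines ideas from [8,16].

**Lemma 6** *For each $k_0\ge1$, there are an integer $n\ge ck_0$ and a matrix $A\in\{\pm1\}^{n\times k_0}$ with the following property. For every $\sigma\in\{\pm1\}^n$, some $w\in\{\pm1\}^{k_0}$ satisfies $\sigma_i(Aw)_i\ge\sqrt{k_0}$ for all $i$.*

*Proof* See the Appendix. □

Take $k=Gk_0$ with $G\sqrt{k_0}\le1/\gamma$. Index the rows by $(e,b)\in[G]\times[k_0]$ and the $q$ columns by $j\in\{\pm1\}^r$. For each $(e,l,i)\in[G]\times[r]\times[n]$, define a matrix by

$$z_{(e,b),j}=j_lA_{ib},$$

with zeros in all groups other than $e$. Let $\mu_T$ be uniform on these $V=Grn$ matrices.

Given any labeling of them, Lemma 6 provides a vector $w^{e,l}$ for each $(e,l)$. Set $a_{(e,b)}=(w^{e,l}_b)_{l\le r}$. On the matrix indexed by $(e,l,i)$, the entries of $z_a$ sum to $(Aw^{e,l})_i$. Hence $a$ realizes the labeling with margin at least $\sqrt{k_0}/k\ge\gamma$. Let $\mathcal A_0$ contain one such $a$ for each of the $2^V$ labelings.

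A given classifier is within $1/80$ of at most $2^{0.1V}$ labelings. Therefore:

$$\text{if }\mathcal A\subseteq\mathcal A_0\text{ and }|\mathcal A|\ge2^{V/2},\text{ then Lemma 5 applies with }B=0.4V. \tag{6}$$

It remains to find a large subfamily that can share one source.

**Theorem 4** *Let $\epsilon\le1/2000$, $H\ge\ln(16/\gamma)$ and $L\ge48^2$. Then*

$$m^*(\epsilon;0,0)\ge c\,\frac{L}{\gamma\epsilon}\min\Big\{\sqrt{H/\epsilon},\ \frac1\gamma,\ \sqrt{\ln L}\Big\}.$$

*Proof* Take $k_0=\lfloor\min\{H/(2p),\gamma^{-2},\frac12\log_4L\}\rfloor\ge1$ and $G=\lfloor1/(\gamma\sqrt{k_0})\rfloor$.

The law of $z_a$ is determined by $G2^{k_0}$ counts, each between $0$ and $rn$. We have $rn\ge L/3\ge16\sqrt L\ge16\cdot4^{k_0}$. The binary logarithm of the number of possible laws is thus at most

$$G2^{k_0}\log_2(rn+1)\le2G2^{k_0}\sqrt{rn}\le V/2 .$$

So some law $\mu$ is shared by a set $\mathcal A$ of at least $2^{V/2}$ elements of $\mathcal A_0$. The resulting tasks have zero hinge loss on both domains. By Lemma 4, they are $0$-aligned and have source entropy at most $H$. Conclude with (6) and $V\ge cL\sqrt{k_0}/\gamma$. □

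Under these hypotheses, Corollary 1 is therefore tight even for $\eta=0$ as soon as $\ln\ln(1/\tau)\ge\min\{H/\epsilon,\gamma^{-2}\}$. The last result replaces Definition 1 by the distance in (1).

**Theorem 5** *Let $\epsilon\le1/2000$, $0<\zeta\le1$ and $L\ge C/(\zeta\gamma)^2$. There is a family of tasks with common $K$, $P_S$ and $D_T$ such that, in each task:*

*(i) $K$ is $(0,\gamma,\tau)$-good on both domains;*

*(ii) the source has entropy at most $\ln(C/(\zeta\gamma))$;*

*(iii) $d_{\mathcal H\Delta\mathcal H}(D_S,D_T)\le\zeta\epsilon$, where $\mathcal H$ is the class of affine classifiers on the reasonable landmarks.*

*Every learner needs at least $cL/(\gamma^2\epsilon)$ target labels to reach expected error $\epsilon$ on this family.*

*Proof* Take $G=1$ and $k=k_0=\lfloor\gamma^{-2}\rfloor$. We use the following form of the VC theorem [17]. For a set system of VC dimension $v$, every distribution is approximated within $\Delta$, uniformly over the sets, by the empirical law of some list of $O(v/\Delta^2)$ points of its support.

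Symmetric differences of two halfspaces in $\mathbb R^k$ have VC dimension $O(k)$. Apply the theorem with $\Delta=\zeta/2000$ to the law of $z_a$, for each $a\in\mathcal A_0$. This gives a list of $N=O(k/\zeta^2)$ sign vectors, with $N$ independent of $a$.

There are at most $2^{kN}$ lists. Since $V\ge ckL$, the hypothesis on $L$ ensures that $kN\le V/2$. Hence one list serves a set $\mathcal A$ of at least $2^{V/2}$ choices. Let $\mu$ be its empirical law.

Every atom of $\mu$ has a coordinate sum of absolute value at least $\sqrt k\ge\gamma k$, which gives (i). Lemma 4(ii) gives (ii). The anchors are common to both domains, so the distance in (iii) is at most $2p\Delta=\zeta\epsilon$. Finally, apply (6) with $V\ge cL/\gamma^2$. □

To compare the two notions, fix $\epsilon$ and take $\zeta=\gamma^2/40$, $L\ge C\gamma^{-6}$ and $H=C\ln(2/\gamma)$. A pairing cost of at most $\gamma^2\epsilon/40$ lets us learn from $O(L\sqrt{\ln(2/\gamma)}/\gamma)$ target labels. The same bound on the $\mathcal H\Delta\mathcal H$-distance leaves a worst case of $\Omega(L/\gamma^2)$.

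## 7 Conclusion and perspectives

In the range of Corollary 2, we have determined up to constants how many target labels unknown aligned landmarks can save. The saving over Theorem 1 is a factor of order $\max\{1,\sqrt{\epsilon/H}/\gamma\}$. It comes from using fewer landmarks with a nonlinear classifier fitted on the source. Three questions remain open.

*Exact margins with moderate $\tau$* For $\eta=0$, our bounds do not match when $\ln\ln(1/\tau)$ is much smaller than $\min\{H/\epsilon,\gamma^{-2}\}$. We do not know whether exact margins allow a further saving there.

*Source sample and running time* Algorithm 1 uses the source distribution and a mixture over all tuples of landmarks. We have bounded only the number of target labels, and we make no claim of computational efficiency.

*Restricted similarities* The lower bounds use non-symmetric similarities. Positive semi-definite kernels might admit better rates.

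## Appendix

### Proof of Lemma 6

We use the following consequence of Spencer's theorem [16] and the rounding theorem of [12]. There is an absolute constant $C_1$ such that, for every sign matrix $A'$ with $n$ rows and at most $n$ columns, and every vector $u$ with entries in $[-1,1]$, some sign vector $w$ satisfies $\|A'(u-w)\|_\infty\le C_1\sqrt n$.

Let $c_0=\min\{1/100,1/(4C_1)\}$. If $k_0<1/c_0$, take $n=1$ and let $A$ be a row of ones. Otherwise, let $n=\lfloor c_0k_0\rfloor$ and draw the columns $A_b$ independently and uniformly.

For a unit vector $v\in\mathbb R^n$, Khintchine's inequality gives $\mathbb E|\langle A_b,v\rangle|\ge1/\sqrt2$. By symmetrization and contraction, with independent signs $s_b$,

$$\mathbb E\sup_{\|v\|_2=1}\sum_b\big(\mathbb E|\langle A_b,v\rangle|-|\langle A_b,v\rangle|\big)\le2\,\mathbb E\Big\|\sum_bs_bA_b\Big\|_2\le2\sqrt{k_0n}\le\frac{k_0}5 .$$

Hence some $A$ satisfies $\|A^\top v\|_1\ge\frac{k_0}2\|v\|_2$ for all $v$. The left side is the support function of $A[-1,1]^{k_0}$, so this set contains the Euclidean ball of radius $k_0/2$.

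Given $\sigma$, the polytope

$$\Big\{u\in[-1,1]^{k_0}:\ Au=\frac{k_0}{2\sqrt n}\,\sigma\Big\}$$

is therefore nonempty. Any of its vertices has at most $n$ coordinates outside $\{\pm1\}$. Rounding these coordinates as above gives a sign vector $w$ with

$$\sigma_i(Aw)_i\ge\frac{k_0}{2\sqrt n}-C_1\sqrt n\ge\frac{k_0}{4\sqrt n}\ge\sqrt{k_0}\qquad\text{for all }i. \qquad\square$$

## References

1. Balcan M-F, Blum A, Srebro N (2008) Improved guarantees for learning via similarity functions. In: Proceedings of COLT, pp 287–298
2. Ben-David S, Blitzer J, Crammer K, Kulesza A, Pereira F, Vaughan J (2010) A theory of learning from different domains. Mach Learn 79:151–175
3. Ben-David S, Urner R (2012) On the hardness of domain adaptation and the utility of unlabeled target samples. In: Proceedings of ALT
4. Bhattacharjee R, Rittler N, Chaudhuri K (2024) Beyond discrepancy: a closer look at the theory of distribution shift. arXiv:2405.19156
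5. El Alaoui A, Montanari A (2022) An information-theoretic view of stochastic localization. IEEE Trans Inf Theory 68
6. Hanneke S, Kpotufe S (2019) On the value of target data in transfer learning. In: Proceedings of NeurIPS
7. Johansson F, Sontag D, Ranganath R (2019) Support and invertibility in domain-invariant representations. In: Proceedings of AISTATS
8. Kashin B (1977) Diameters of some finite-dimensional sets and classes of smooth functions. Izv Akad Nauk SSSR Ser Mat 41:334–351
9. Kostin J, Jalaldoust K, Bareinboim E, Kpotufe S, Yang F (2026) How useful is causal invariance for domain adaptation in finite-sample settings? arXiv:2606.12680
10. Larsen KG, Ritzert M (2022) Optimal weak to strong learning. In: Proceedings of NeurIPS
11. Littlestone N (1988) Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Mach Learn 2:285–318
12. Lovász L, Spencer J, Vesztergombi K (1986) Discrepancy of set-systems and matrices. Eur J Comb 7:151–160
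13. Montanari A (2008) Estimating random variables from random sparse observations. Eur Trans Telecommun 19:385–403
14. Morvant E, Habrard A, Ayache S (2012) Parsimonious unsupervised and semi-supervised domain adaptation with good similarity functions. Knowl Inf Syst. doi:10.1007/s10115-012-0516-7
15. Raghavendra P, Tan N (2012) Approximating CSPs with global cardinality constraints using SDP hierarchies. In: Proceedings of SODA
16. Spencer J (1985) Six standard deviations suffice. Trans Am Math Soc 289:679–706
17. Talagrand M (1994) Sharper bounds for Gaussian and empirical processes. Ann Probab 22:28–76
18. Zhao H, Tachet des Combes R, Zhang K, Gordon G (2019) On learning invariant representations for domain adaptation. In: Proceedings of ICML
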